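\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\Mis}{\mathsf{Mis}}
\newcommand{\Wid}{\mathsf{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Nearly Shortest Prediction Bands via Semi-Definite Programming:\\ A Sharp Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how short a prediction band an efficient algorithm can guarantee when nothing is assumed about the distribution. The benchmark is the narrowest kernel sum-of-squares band with a prescribed coverage, which solves a non-convex problem. We show that one semi-definite program, followed by a random inflation, attains the nominal coverage with mean width at most $2+o(1)$ times the root-mean-square width of the benchmark at asymptotically the same coverage. The sample size is nearly linear in the trace budget $R$, with no condition on dimension, spectrum or tails. The constant $2$ is optimal, as is the curve along which it decreases when the benchmark must cover more. Improving on it is NP-hard for learners that output mixtures of sum-of-squares bands. Under the planted constraint satisfaction conjecture, no efficient learner improves on it with $R^{2-\gamma}$ samples, whatever the shape of its band, although exhaustive search attains ratio $1+o(1)$ with nearly linearly many.
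\end{abstract}

{\small\textbf{\textit{Keywords---}} Prediction band, agnostic learning, semi-definite programming, sum-of-squares, hardness of approximation, statistical-computational gap.}

\section{Introduction}

Coverage is the easy half of predictive inference, since a band of any shape can be rescaled on held-out data until it covers $95\%$ of future responses. The hard half is to choose the shape so that the rescaled band is short. Liang~\cite{liang} proposed to learn the shape as a kernel sum of squares through a semi-definite program (SDP). He proved coverage, and interpreted the objective as a form of minimum width. That interpretation raises a question. \emph{For an arbitrary distribution, how close to the shortest sum-of-squares band can a polynomial-time method get?} This paper gives an explicit constant, an SDP that attains it, and two matching lower bounds.

Let $(x,y)\in\mathcal X\times\Reals$ have an unknown law $\mathcal P$. Let $\mathsf m_0$ be any fixed predictive model, possibly zero, and put $e:=|y-\mathsf m_0(x)|$. A \emph{band} is an interval $[\mathsf m_0(x)\pm w]$ whose half-width $w\ge0$ depends on $x$ and possibly on independent randomness. Its miscoverage and width are
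\[
\Mis(w):=\PP[e>w],\qquad \Wid_q(w):=(\E w^q)^{1/q},\quad q\in\{1,2\}.
\]
Let $K$ be a positive-definite kernel with $K(x,x)\le1$ and a measurable feature map $\phi_x$ into a separable Hilbert space. For $R\ge1$, define the convex cone
\[
\V_R:=\big\{v(x)=\tau+\langle\phi_x,A\phi_x\rangle\ :\ \tau\ge0,\ A\succeq0,\ \tr A\le R\tau\big\}.
\]
Every sum of squares $\langle\phi_x,A\phi_x\rangle$ enters $\V_R$ once the constant $\tr(A)/R$ is added to it. Our benchmark is
\begin{equation}\label{eq:opt}
\Opt_R(\beta):=\inf\big\{(\E v(x))^{1/2}\ :\ v\in\V_R,\ \PP[e^2>v(x)]\le\beta\big\}.
\end{equation}
For a general function class, this is the target problem (2.2) of Fan, Ge and Mukherjee~\cite{utopia}. They set it aside because its constraint is non-convex. Like \cite{liang,allain}, they cover every training point instead, and rescale afterwards.

\subsection{Fractional Interpolation and Randomized Bands}

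Given i.i.d.\ data $\{(x_i,y_i)\}_{i=1}^n$, write $\mathbf K$ for the kernel matrix and $\mathsf K_x:=(K(x,x_i))_{i\le n}$. For a budget $b\in[0,1)$, consider the SDP
\begin{equation}\label{eq:sdp}
\begin{aligned}
\min_{\tau,\mathbf B,p}\quad&\tau+\frac1n\sum_{i=1}^n\langle\mathsf K_{x_i},\mathbf B\mathsf K_{x_i}\rangle\\
\text{s.t.}\quad&\tau+\langle\mathsf K_{x_i},\mathbf B\mathsf K_{x_i}\rangle\ge p_i\,e_i^2,\quad 0\le p_i\le1,\quad i=1,\dots,n,\\
&\textstyle\sum_ip_i\ge(1-b)n,\qquad \tr(\mathbf K\mathbf B)\le R\tau,\qquad\mathbf B\succeq0 .
\end{aligned}
\end{equation}
The variable $p_i$ is the fraction of the $i$-th squared residual that must be covered. From a solution and a parameter $\theta\in(0,1]$, we form the half-width
\begin{equation}\label{eq:band}
\widehat w:=\sqrt{\widehat v(x)/U},\qquad \widehat v(x):=\widehat\tau+\langle\mathsf K_x,\widehat{\mathbf B}\mathsf K_x\rangle,\qquad U\sim\mathrm{Unif}(1-\theta,1),
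\end{equation}
where $U$ is independent of everything else. The cost of the inflation is $\kappa_q(\theta):=(\E U^{-q/2})^{1/q}$, that is,
\[
\kappa_1(\theta)=\frac{2}{1+\sqrt{1-\theta}},\qquad \kappa_2(\theta)=\Big(\frac1\theta\log\frac1{1-\theta}\Big)^{1/2}.
\]
We will show that $\kappa_q(\beta/\alpha)$ is the computational threshold for competing with $\Opt_R(\beta)$ at miscoverage $\alpha$.

\subsection{A Two-Point Illustration}

Covering all the data and then rescaling has no bounded ratio to \eqref{eq:opt}. Take $\mathcal X=\{1,2\}$, $K(x,x')=\one\{x=x'\}$ and $\PP[x=2]=\beta/2$. Let $e=1$ when $x=1$, and $e=L$ when $x=2$. Then $\Opt_R(\beta)\le1$. Once both points have been observed, the smallest covering function is $v=e^2$, and shrinking it by any factor loses all coverage. Its mean half-width is at least $\beta L/2$. Exact conditional quantiles of $e$ give the same band. In \eqref{eq:sdp}, each observation with $x=2$ uses at most $1/n$ of the budget, however large $L$ is. Table~\ref{tab} lists the ratios that result for arbitrary distributions.

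\begin{table}[h]
\centering
\caption{Ratio to $\Opt_R(\theta\alpha)$ at miscoverage $\alpha$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
$\theta$&$0.5$&$0.8$&$0.99$&$\to1$\\
\midrule
Mean width, $\kappa_1(\theta)$&1.17&1.38&1.82&$2$\\
Root-mean-square width, $\kappa_2(\theta)$&1.18&1.42&2.16&$\infty$\\
Deterministic inflation, $(1-\theta)^{-1/2}$&1.41&2.24&10&$\infty$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Positivity, Rounding and Connections to Literature}

\paragraph{Positivity}
Define $\ell_v(x,y):=(1-v(x)/e^2)_+$, with $\ell_v:=0$ when $e=0$. This loss is convex in $v$. A hinge loss is normally an upper bound on a $0$--$1$ loss. Because a sum of squares is nonnegative, here it is a lower bound:
\begin{equation}\label{eq:relax}
\ell_v\le\one\{e^2>v(x)\}.
\end{equation}
Compressing $A$ to the span of the $\phi_{x_i}$ preserves each $v(x_i)$ and does not increase the trace \cite{liang,mbr}. Substituting $A=\sum_{ij}\mathbf B_{ij}\phi_{x_i}\otimes\phi_{x_j}$ and eliminating $p$ therefore shows that \eqref{eq:sdp} is equivalent to
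\begin{equation}\label{eq:erm}
\min\big\{\hE v\ :\ v\in\V_R,\ \hE\ell_v\le b\big\},
\end{equation}
where $\hE$ is the sample mean. By \eqref{eq:relax}, this is a relaxation of the empirical form of \eqref{eq:opt}.

\paragraph{Chance Constraints and Rounding}
Xie and Ahmed~\cite{xie} used this type of relaxation for finite-dimensional chance-constrained covering programs. They scale the solution deterministically, which corresponds to the last row of Table~\ref{tab}. They also show that general chance-constrained programs admit no constant-factor approximation. The uniform random threshold in \eqref{eq:band} is the device that Goemans used for prize-collecting problems; see \cite[Section 5.7]{ws}. Our contributions are the finite ratio for bands as $\theta\to1$, a dimension-free analysis at nearly linear sample size, and the proofs that the resulting constants cannot be improved.

\paragraph{Moment Matching}
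The lower bounds hide a variable whose conditional variance carries no information about $e$, although its conditional law does. Tests that match moments across labels appear in the hardness of agnostic learning \cite{fgrw}. Our label cover reduction follows \cite{grsw,brs}, with vector-valued coefficients. The use of random constraint satisfaction to separate sample complexities follows \cite{dls}.

\subsection{Literature Review}

\paragraph{Sum-of-Squares Bands}
The coverage theorem of \cite{liang} assumes eigenvalue decay and two conditions on the noise, and makes no comparison of widths at level $1-\alpha$. The width guarantee of \cite[Theorem 3.5]{utopia} is relative to a band that covers with probability one. Allain, Da Veiga and Staber~\cite{allain,allain2} develop scalable and asymmetric versions. In \cite{allain} they note both the non-convexity of partial coverage and the sensitivity of full coverage to outliers.

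\paragraph{Short Conformal Bands}
Conformal prediction supplies coverage for any shape \cite{vovk}, and adapts to heteroscedasticity through fitted scales or quantiles \cite{lei,cqr}. Length is optimized directly in \cite{kiyani,lebars}, through programs that are non-convex in general. Bach~\cite{bach} gives a convex loss that is calibrated for size when minimized over all measurable functions. Exact empirical optimization of linear intervals is NP-hard \cite{rosenfeld}. Closest in spirit are Gao, Shan, Srinivas and Vijayaraghavan~\cite{gao1,gao2}, who prove approximation and hardness results for confidence balls and ellipsoids of an arbitrary distribution, without covariates. We know of no earlier sharp approximation threshold for prediction bands.

\section{Theory for Coverage and Width}

The first theorem needs no assumption on $\mathcal P$. For a sufficiently large absolute constant $C_0$, put
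\[
\eps:=C_0\log^2(2n)\sqrt{R/n}.
\]
The miscoverage and width of a trained band are always conditional on the training data.

\begin{theorem}\label{thm:upper}
Let $0\le\beta$ and $\beta+2\eps\le\alpha<1$. Solve \eqref{eq:sdp} with $b=\beta+\eps$, and form \eqref{eq:band} with $\theta=(\beta+2\eps)/\alpha$. With probability at least $1-n^{-10}$,
\[
\Mis(\widehat w)\le\alpha\qquad\text{and}\qquad \Wid_q(\widehat w)\le(1+2\eps)\,\kappa_q(\theta)\,\Opt_R(\beta),\quad q\in\{1,2\}.
\]
In particular, $\beta=\alpha-2\eps$ gives $\E\widehat w\le(2+4\eps)\,\Opt_R(\alpha-2\eps)$.
\end{theorem}

The lower bounds already hold for $\mathsf m_0\equiv0$ and the linear kernel on the unit ball of $\Reals^d$. Fix constants $0<\beta<\alpha<1$ and $q\in\{1,2\}$. A \emph{$\rho$-learner} receives $R$ and $n(d,R)$ samples. For every $\mathcal P$, it returns with probability at least $3/4$ a band with
\begin{equation}\label{eq:learner}
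\Mis(w)\le\alpha,\qquad\Wid_q(w)\le\rho\cdot\Opt_R(\beta).
\end{equation}
It is \emph{efficient} if $n(d,R)$ is polynomial, and both training and drawing $w$ at a given $x$ take polynomial time. It is \emph{proper} if $w^2=\tau+\langle x,Ax\rangle$ for a random pair $\tau\ge0$, $A\succeq0$ drawn independently of the test point. The trace of this $A$ is unrestricted.

For every $\rho>\kappa_q(\beta/\alpha)$, Theorem~\ref{thm:upper} gives an efficient proper $\rho$-learner with $n=O(R\log^4(2R))$.\footnote{We treat convex programs as solved exactly. If $\tau_0$ is the least constant function feasible for \eqref{eq:erm}, the optimal value lies in $[\tau_0/(1+R),\tau_0]$ and every $v\in\V_R$ with $\tau\ge\tau_0$ is feasible. The ellipsoid method thus finds a feasible point within a factor $1+\eps$ of optimal in polynomial time, which suffices.}
One of the converses uses the following case of a conjecture of Feldman, Perkins and Vempala \cite[Conjecture 1.5]{fpv}. They prove corresponding lower bounds for statistical algorithms.

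\begin{itemize}
\item[\textsf{[CSP]}] A $k$-clause is an ordered tuple of $k$ literals on distinct variables among $d$. Fix a noise rate $\nu\in(0,1)$ and a non-uniform law $Q$ on $\{\pm1\}^k$ under which every three coordinates are uniform. Given $\sigma\in\{\pm1\}^d$, a planted clause has uniformly random variables, and its literals evaluate under $\sigma$ to a string with law $(1-\nu)Q+\nu\,\mathrm{Unif}$. For every $\gamma\in(0,1)$, no polynomial-time algorithm distinguishes $O(d^{2-\gamma})$ independent planted clauses, with $\sigma$ unknown, from uniform clauses with success probability $2/3$.
\end{itemize}

\begin{theorem}\label{thm:lower}
Suppose that $\beta/\alpha\ge4\alpha/(1+\alpha)^2$ and $\rho<\kappa_q(\beta/\alpha)$.
\begin{itemize}
\item[(a)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no efficient proper $\rho$-learner.
\item[(b)] Under \textsf{[CSP]}, there is no efficient $\rho$-learner, proper or not, with $n(d,R)=O((d+R)^{2-\gamma})$ for some $\gamma>0$.
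\end{itemize}
Suppose instead that $q=1$, $0<\beta<\alpha\le1/2$, and that the objective in \eqref{eq:opt} is replaced by $\E\sqrt{v(x)}$.
\begin{itemize}
\item[(c)] Then (a) and (b) hold for every $\rho<1/(4(\alpha-\beta))$.
\end{itemize}
\end{theorem}

\subsection{What the Theorems Say}

\paragraph{Optimality}
The condition on $\beta/\alpha$ holds for all $\beta$ close enough to $\alpha$. At $\alpha=5\%$, it holds for all $\beta\in[1\%,5\%)$. On this range the upper and lower constants coincide. As $\beta\uparrow\alpha$, the threshold for the mean width tends to $2$.

\paragraph{The Choice of Norms}
The factor $2$ compares a mean with a root mean square, and this mismatch is unavoidable. With root mean squares on both sides, the threshold $\kappa_2$ diverges as $\beta\uparrow\alpha$, although slowly. With means on both sides, part (c) applies. By Markov's inequality, a band of \emph{constant} width achieves ratio $1/(\alpha-\beta)$ against that benchmark. The learners in (a) and (b) cannot beat this worst-case ratio by more than a factor of four.

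\paragraph{Time and Data}
The obstacle is computational. Exhaustive search removes it. For bounded benchmarks, so does an improper learner with more data, by the polynomial-kernel method of \cite{sss}.

\begin{proposition}\label{prop:escape}
(i) For every $\rho>1$ there is a proper $\rho$-learner with $n=O(R\log^4(2R))$ that runs in exponential time and outputs a non-randomized band.

(ii) For every $\eta\in(0,1)$ there is an algorithm with sample size and running time polynomial in $R$ and the cost of a kernel evaluation, with the following property. With probability at least $3/4$, its band satisfies $\Mis(w)\le\beta+\eta$ and $\E w^q\le\E v^{q/2}+\eta$ for every $v\in\V_R$ with $v\le1$ almost surely and $\PP[e^2>v]\le\beta$.
\end{proposition}

The bands planted in our hard instances are bounded by a constant. By (ii), these instances become easy when neither properness nor a limit on the sample size is imposed.

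\paragraph{A Certificate}
Let $\widehat S$ be the value of \eqref{eq:sdp}. The proof shows that $\Opt_R(\beta)^2\ge\widehat S/(1+\eps)$. The SDP thus reports a lower confidence bound on the root-mean-square width of every band from $\V_R$ with coverage $1-\beta$.

\paragraph{Group Coverage}
A short band may meet a marginal requirement by neglecting a noisy subpopulation. To prevent this, fix at most $n$ possibly overlapping groups $G\subseteq\mathcal X$, each of probability at least $\mu$. Replace the budget constraint in \eqref{eq:sdp} by $\sum_{i:x_i\in G}(1-p_i-b)\le0$ for each $G$. Theorem~\ref{thm:upper} then holds with $\eps/\mu$ in place of $\eps$, and with miscoverage conditional on each group, both in the conclusion and in \eqref{eq:opt}. The constant $\kappa_q$ does not depend on the number of groups.

\subsection{Calibration and Exact Coverage}

Validity need not rely on the unspecified constant $C_0$. Take $m$ fresh pairs, with independent draws $\widehat w_j$ of the half-width. Give each the score $\inf\{s\ge0:e_j\le s\widehat w_j\}$, and let $\widehat s$ be the $\lceil(1-\alpha)(m+1)\rceil$-th smallest score. Report $\widehat s\,\widehat w$, or the whole line if that score is infinite or does not exist. This is split conformal prediction \cite{vovk,lei}.

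\begin{lemma}[Calibration]\label{lem:cal}
For any $n,R,b,\theta$, the calibrated band has marginal coverage at least $1-\alpha$. If $\Mis(\widehat w)\le\alpha-\sqrt{5\log(m)/m}-2/m$, then $\widehat s\le1$ with probability at least $1-m^{-10}$.
\end{lemma}

Training at this slightly smaller level therefore gives finite-sample validity and keeps the width guarantee.

\subsection{Intuition and Proof of the Upper Bound}

For $\theta=1$, the band $\sqrt{v/U}$ covers a given point with probability exactly $\min(1,v/e^2)$. Fractional coverage in the SDP thus becomes actual coverage. The factor $1/U$ has infinite mean, but its square root has mean $2$. The statistical work is to control $\ell_v$ over the whole unbounded cone $\V_R$, although its slope in $v$ blows up near $e=0$. This is done in Propositions~\ref{prop:shatter} and~\ref{prop:uniform}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
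The hypothesis gives $\eps<1/2$. By Propositions~\ref{prop:uniform} and~\ref{prop:relative}, with probability at least $1-n^{-10}$,
\[
|\E\ell_v-\hE\ell_v|\le\eps\quad\text{and}\quad|\E v-\hE v|\le\eps\,\E v\qquad\text{for all }v\in\V_R.
\]
If $v$ is feasible for \eqref{eq:opt}, then \eqref{eq:relax} gives $\hE\ell_v\le\beta+\eps=b$, so $v$ is feasible for \eqref{eq:erm}. Hence
\[
(1-\eps)\,\E\widehat v\le\widehat S\le(1+\eps)\,\Opt_R(\beta)^2,\qquad \E\ell_{\widehat v}\le\beta+2\eps=\theta\alpha .
\]
At a test point with $e>0$, the band misses exactly when $U>\widehat v(x)/e^2$. This has probability $\min(1,\ell_{\widehat v}/\theta)$, so $\Mis(\widehat w)\le\alpha$. By independence and Jensen's inequality, $\Wid_q(\widehat w)\le\kappa_q(\theta)(\E\widehat v)^{1/2}$. Finally, $\sqrt{(1+\eps)/(1-\eps)}\le1+2\eps$.
\end{proof}

For $\theta<1$, the deterministic band $\sqrt{\widehat v/(1-\theta)}$ misses exactly when $\ell_{\widehat v}>\theta$. Markov's inequality then gives the last row of Table~\ref{tab}.

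For groups, take $b=\beta+\eps/\mu$ and apply Proposition~\ref{prop:uniform} to $\Phi(x,t)=\one_G(x)(t-b)$, with a union bound over $G$. A benchmark function has $\E[\one_G(\ell_v-b)]\le-\eps$, so it is feasible. The solution has $\E[\ell_{\widehat v}\mid G]\le b+\eps/\mu$. The rest of the proof is unchanged.

\subsection{Intuition and Proof of the Lower Bounds}

Suppose that, given $e\ge1$, a hidden projection $\zeta=\langle u,x\rangle$ equals $\pm e$ with total probability $e^{-2}$ and vanishes otherwise. The half-width $|\zeta|$ then attains equality in Markov's inequality at every value of $e$. Its conditional mean square is always $1$, so second moments of $x$ do not reveal $u$. A learner that cannot find $u$ is left with a half-width that is essentially independent of $e$. We choose the law of $e$ so that $U^{-1/2}$ is a best such half-width.

\paragraph{Step 1: The One-Dimensional Obstruction}
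A \emph{hard pair at width $r$} is a finitely supported pair $(e,\zeta)$, with $e\ge0$ and with rational values and probabilities, together with constants $a>0$ and $c\ge0$, such that
\begin{itemize}
\item[\textsf{[H1]}] given $e$, the variable $\zeta$ is symmetric, has variance $1$, and takes at most three values;
\item[\textsf{[H2]}] $\PP[|\zeta|<e]<\beta$;
\item[\textsf{[H3]}] $\PP[e\le t]\le c+at^q$ for all $t\ge0$;
\item[\textsf{[H4]}] $\Delta:=1-\alpha-c-ar^q>0$.
\end{itemize}

\begin{lemma}\label{lem:pair}
In the setting of Theorem~\ref{thm:lower}(a,b), a hard pair exists at every width $r<\kappa_q(\beta/\alpha)$. In the setting of (c), a hard pair exists at some width $r>\rho\,\E|\zeta|$.
\end{lemma}

\begin{proof}
For the first claim, write $\theta=\beta/\alpha$, $\kappa=\kappa_q(\theta)$ and $M_0=(1-\theta)^{-1/2}$. Set
\[
a_0=\frac{\alpha}{M_0^q-\kappa^q},\qquad c=1-a_0M_0^q,\qquad\text{so that}\quad c+a_0\kappa^q=1-\alpha .
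\]
The condition on $\theta$ says that $\sqrt{1-\theta}\le(1-\alpha)/(1+\alpha)$. Hence
\[
\frac{\kappa^q}{M_0^q}=\E\Big(\frac{1-\theta}U\Big)^{q/2}\le\E\Big(\frac{1-\theta}U\Big)^{1/2}=\frac{2\sqrt{1-\theta}}{1+\sqrt{1-\theta}}\le1-\alpha ,
\]
which gives $c\ge0$. Let $e_0$ be independent of $U$, with distribution function $c+a_0t^q$ on $[0,M_0]$. Computing $\PP[e_0>U^{-1/2}]$ by conditioning on $U$, and then on $e_0$, gives
\[
\alpha=\theta^{-1}\,\E(1-e_0^{-2})_+,\qquad\text{that is,}\qquad\E(1-e_0^{-2})_+=\beta .
\]
Choose $s\in(r/\kappa,1)$ and put $a=a_0/s^q$. Then $se_0$ satisfies \textsf{[H3]}, \textsf{[H4]} and $\E(1-(se_0)^{-2})_+<\beta$. These three properties survive rounding $se_0$ up to a fine rational grid. They also survive a small perturbation of the probabilities to rational numbers, if $c$ is increased slightly. Call the result $e$. Given $e$, let $\zeta=\pm(e\vee1)$ with total probability $(e\vee1)^{-2}$, and $\zeta=0$ otherwise. Then \textsf{[H1]} holds, and $\PP[|\zeta|<e]=\E(1-e^{-2})_+<\beta$.

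For the second claim, take rationals $\beta'<\beta$ and $a$, close to $\beta$ and $2(\alpha-\beta)$ respectively, and a large integer $L\ge1/a$. Let $e$ equal $0,1,L$ with probabilities $c=1-a-\beta'$, $a$ and $\beta'$. Here $c>0$ because $2\alpha-\beta<1$. If $e=1$, let $\zeta=\pm1$. Otherwise let $\zeta=\pm L$ with total probability $L^{-2}$, and $\zeta=0$ with the remaining probability. Then \textsf{[H1]}--\textsf{[H3]} hold. Condition \textsf{[H4]} reads $r<1-(\alpha-\beta')/a$, a bound that tends to $1/2$. Meanwhile $\E|\zeta|\le a+1/L$, which tends to $2(\alpha-\beta)<1/(2\rho)$.
\end{proof}

\paragraph{Step 2: From Learning to Testing}
By Lemma~\ref{lem:pair}, we can fix a hard pair and small rationals $\tau_*,\nu\in(0,1)$ with $\PP[|\zeta|<e]+\nu\le\beta$ and
\[
\rho\sqrt{1+\tau_*}\le r\quad\text{for (a,b)},\qquad\qquad\rho\,(\E|\zeta|+\nu+\sqrt{\tau_*})\le r\quad\text{for (c)}.
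\]
From here on, the proof of (c) is the same as that of (a) and (b). Put $M=\max|\zeta|\ge1$, and define a bounded score
\[
J(e,w):=\one\{e\le w\}-g(w^2),\qquad g(t):=\min(12M^2,\ at^{q/2}).
\]
Since $c\ge0$, condition \textsf{[H3]} gives
\begin{equation}\label{eq:indep}
\PP[e^2\le t]\le c+g(t)\qquad\text{for all }t\ge0 .
\end{equation}

In both reductions the response is $y=e$. Call the law of $(x,e)$ \emph{planted} if there is a vector $u$ with $\|u\|^2\le R\tau_*$ such that $(e,\langle u,x\rangle)$ is distributed as $(e,\zeta)$, apart from a mixture component of weight at most $\nu$ under which $\langle u,x\rangle$ has second moment $1$. In that case $v=\tau_*+\langle u,x\rangle^2$ lies in $\V_R$ and satisfies
\[
\PP[e^2>v]\le\beta,\qquad\E v=1+\tau_*,\qquad\E\sqrt v\le\sqrt{\tau_*}+\E|\zeta|+\nu .
\]
So, with probability at least $3/4$, a $\rho$-learner returns a band with $\Mis(w)\le\alpha$ and $\Wid_q(w)\le r$. For such a band,
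\begin{equation}\label{eq:yes}
\E J(e,w)\ge1-\alpha-ar^q=c+\Delta .
\end{equation}
A constant number of fresh samples estimates $\E J$ within $\Delta/5$ with probability $0.99$. The learner therefore distinguishes, with success probability above $2/3$, a planted law from any law under which all of its possible outputs satisfy
\begin{equation}\label{eq:no}
\E J(e,w)\le c+\Delta/2 .
\end{equation}

\paragraph{Step 3: Proof of Part (b)}
Choose an integer $h\ge M/2$ such that all values of $\zeta$ are multiples of $1/h$, and put $k=4h^2$. For each value of $e$, define a law $Q_e$ on $\{\pm1\}^k$ as follows. Draw $\zeta$ given $e$, and then draw $z$ uniformly subject to $\sum_jz_j=2h\zeta$. This is possible because $2h\zeta$ is an even integer in $[-k,k]$.

The law $Q_e$ is invariant under $z\mapsto-z$, so its odd moments vanish. It is exchangeable and has $\E(\sum_jz_j)^2=k$, so $\E z_iz_j=0$ for $i\ne j$. Thus every three coordinates are uniform. The law is not uniform, since $\sum_jz_j$ takes at most three values. The product $Q=\bigotimes_eQ_e$, with one block for each value of $e$, has the same two properties.

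Given a clause of this total length, draw $e$ independently and read the corresponding block. If its literals have variables $i_j$ and signs $s_j$, output
\[
x=\frac1{2h}\sum_{j=1}^ks_j\,\delta_{i_j},\qquad y=e,
\]
where $\delta_i$ is a standard basis vector. Then $\|x\|=1$. Planted clauses give a planted law, with $u=\sigma$ and $R=d/\tau_*$. Uniform clauses make $x$ independent of $e$. Any half-width is then independent of $e$ at a fresh point, and \eqref{eq:indep} gives $\E J\le c$. We may assume $\gamma<1$. Step 2 now distinguishes the two cases with $O(d^{2-\gamma})$ clauses, contradicting \textsf{[CSP]}. \qed

\paragraph{Step 4: Proof of Part (a)}
A label cover instance consists of a regular graph $(V,E)$ and a map $\pi_{f,s}:[N]\to[N']$ for each edge $f$ and each endpoint $s$ of $f$. A labeling $\lambda:V\to[N]$ satisfies $f=\{s,s'\}$ if $\pi_{f,s}(\lambda(s))=\pi_{f,s'}(\lambda(s'))$. We use the following theorem of \cite{grsw}, as stated in \cite[Theorem 2.1]{brs}.

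\begin{quote}
\emph{For all $\omega,\gamma_0>0$ there are constants $N,N'$, and a constant $D$ depending only on $\omega$, such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies less than an $\omega$ fraction. The instances have three properties. For every vertex $s$ and labels $i\ne i'$, at most a $\gamma_0$ fraction of the edges $f\ni s$ have $\pi_{f,s}(i)=\pi_{f,s}(i')$. Every fibre $\pi_{f,s}^{-1}(j)$ has at most $D$ elements. Any $\eta$ fraction of the vertices spans at least an $\eta^2/2$ fraction of the edges.}
\end{quote}

The constants $\omega,\gamma_0$ are chosen at the end. Let $H\subseteq\Reals^{V\times[N]}$ be the subspace of vectors $(b_{s,i})$ with
\begin{equation}\label{eq:fold}
\sum_{i\in\pi_{f,s}^{-1}(j)}b_{s,i}=\sum_{i\in\pi_{f,s'}^{-1}(j)}b_{s',i}\qquad\text{for all }f=\{s,s'\}\in E,\ j\in[N'],
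\end{equation}
and let $\Pi$ be the orthogonal projection onto $H$. Draw a uniform vertex $s$ and an independent $e$. Given these, draw $z_1,\dots,z_N$ independently from the law of $\zeta$ given $e$. Output
\[
x=\frac1{NM}\,\Pi\sum_{i=1}^Nz_i\,\delta_{s,i},\qquad y=e .
\]
Then $\|x\|\le1$. The law has $O(|V|)$ atoms and can be written down in polynomial time. Set $R=(NM)^2|V|/\tau_*$.

If $\lambda$ satisfies all edges, then $u=NM\sum_s\delta_{s,\lambda(s)}$ lies in $H$ and $\langle u,x\rangle=z_{\lambda(s)}$. So the law is planted.

Suppose now that every labeling satisfies less than an $\omega$ fraction of the edges. We prove \eqref{eq:no} for every fixed $\tau\ge0$ and $A\succeq0$. Averaging then gives it for every proper band. Define \emph{vectors} $b_{s,i}=A^{1/2}\Pi\delta_{s,i}/(NM)$. They satisfy \eqref{eq:fold}, because $\Pi$ annihilates the normal vectors of those constraints. Moreover
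\[
w^2=\tau+\|S\|^2,\qquad S:=\sum_iz_ib_{s,i},\qquad \E[\|S\|^2\mid s,e]=T_s:=\sum_i\|b_{s,i}\|^2 .
\]
Put $\eta=\Delta/6$, and choose $T$ with $g(T/2)=12M^2$. For a constant $\xi>0$ fixed below, we sort the vertices into three types.

\emph{Large vertices: $T_s\ge T$.} Expanding and using $\E[z_i^4\mid e]\le M^2$ gives $\E[\|S\|^4\mid s,e]\le3M^2T_s^2$. By the Paley--Zygmund inequality, $\|S\|^2\ge T_s/2$ with conditional probability at least $1/(12M^2)$. Hence $\E[g(w^2)\mid s]\ge1$, and $\E[J\mid s]\le0$.

\emph{Spread vertices: $T_s<T$ and $\max_i\|b_{s,i}\|\le\xi$.} Choose $t_0>0$ with $g(t+t_0)\le g(t)+\eta/2$ for all $t\ge0$. Choose smooth, eventually constant functions $\chi_e$ and $\tilde g$ on $[0,\infty)$ with
\[
\one\{e^2\le t\}\le\chi_e(t)\le\one\{e^2\le t+t_0\},\qquad g-\eta/2\le\tilde g\le g .
\]
Then $\psi_e:=\chi_e-\tilde g$ satisfies $J(e,w)\le\psi_e(w^2)$. By \eqref{eq:indep}, $\E\psi_e(t)\le c+\eta$ for every fixed $t\ge0$.

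The third derivative of $S\mapsto\psi_e(\tau+\|S\|^2)$ in a direction $b$ is
\[
8\psi_e'''\,\langle S,b\rangle^3+12\psi_e''\,\langle S,b\rangle\|b\|^2 .
\]
The derivatives of $\psi_e$ vanish once $\|S\|$ exceeds a constant. So this expression is $O(\|b\|^3)$, uniformly in $S$, $\tau$, $e$ and the dimension. Conditionally on $e$, replace the $z_i$ one at a time by independent uniform signs $\sigma_i$. The first two moments agree, so Taylor's theorem gives
\[
\E[J\mid s]\le\E\,\psi_e\Big(\tau+\Big\|\sum_i\sigma_ib_{s,i}\Big\|^2\Big)+C_1\sum_i\|b_{s,i}\|^3\le c+\eta+C_1\xi T .
\]
The last step uses that the signs are independent of $e$. The constant $C_1$ does not depend on the label cover instance or on its parameters. Taking $\xi=\eta/(C_1T)$ gives $\E[J\mid s]\le c+2\eta$.

\emph{Peaked vertices: $T_s<T$ and $\max_i\|b_{s,i}\|>\xi$.} We claim that these form less than an $\eta$ fraction of $V$. Suppose otherwise. For a peaked vertex $s$, put
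\[
L_s=\{i:\|b_{s,i}\|\ge\xi/2\},\qquad L_s'=\{i:\|b_{s,i}\|\ge\xi/(4D)\}.
\]
Then $1\le|L_s|\le4T/\xi^2$ and $|L'_s|\le16D^2T/\xi^2$. Fix, in this order,
\[
\omega=\frac{\eta^2}4\Big(\frac{\xi^2}{4T}\Big)^2,\qquad D=D(\omega),\qquad\gamma_0=\frac{\eta^2}4\Big(\frac{\xi^2}{16D^2T}\Big)^2 .
\]
At least an $\eta^2/2$ fraction of the edges join two peaked vertices. By a union bound over pairs of labels, at most an $\eta^2/4$ fraction of the edges $f$ have a peaked endpoint $s$ at which $\pi_{f,s}$ is not injective on $L'_s$. Discard those edges, and consider a remaining edge $f=\{s,s'\}$ between peaked vertices.

Pick $i$ with $\|b_{s,i}\|>\xi$, and let $j=\pi_{f,s}(i)$. The other members of this fibre lie outside $L'_s$, so the left side of \eqref{eq:fold} has norm at least $3\xi/4$. On the right side, the labels outside $L'_{s'}$ contribute norm at most $\xi/4$, and at most one label lies in $L'_{s'}$. That label must therefore exist and belong to $L_{s'}$. Thus some pair in $L_s\times L_{s'}$ satisfies $f$. Label each peaked vertex independently and uniformly from $L_s$. The expected fraction of satisfied edges is at least $\omega$, a contradiction.

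Since $J\le1$ and $c\ge0$, the three cases give $\E J\le c+3\eta$, which is \eqref{eq:no}. By Step 2, an efficient proper $\rho$-learner would decide label cover in randomized polynomial time. \qed

\section{Summary}

The nonnegativity of a sum of squares makes the shortest-band problem approximable for every distribution. One SDP and a random inflation attain the ratio $\kappa_q(\beta/\alpha)$, which never exceeds $2$ for the mean width. On the range of Theorem~\ref{thm:lower}, improving this ratio is NP-hard for proper learners. Under \textsf{[CSP]}, it is also impossible for all efficient learners with a subquadratic sample.

Two questions remain open. Our guarantees concern bands around a fixed center, and do not compete with a jointly optimized center. We also do not know whether an improper learner with an arbitrary polynomial sample size can beat $\kappa_q$ against benchmarks whose largest width is not bounded by a constant multiple of their root-mean-square width.

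{\small
\begin{thebibliography}{99}\setlength{\itemsep}{0pt}
\bibitem{liang} T. Liang. Universal prediction band via semi-definite programming. \emph{J. R. Stat. Soc. B}, 2022. arXiv:2103.17203.
\bibitem{utopia} J. Fan, J. Ge and D. Mukherjee. UTOPIA: Universally trainable optimal prediction intervals aggregation. arXiv:2306.16549.
\bibitem{allain} L. Allain, S. Da Veiga and B. Staber. Scalable and adaptive prediction bands with kernel sum-of-squares. \emph{NeurIPS}, 2025.
\bibitem{allain2} L. Allain, S. Da Veiga and B. Staber. Asymmetric conformal prediction with penalized kernel sum-of-squares. arXiv:2601.22834.
\bibitem{mbr} U. Marteau-Ferey, F. Bach and A. Rudi. Non-parametric models for non-negative functions. \emph{NeurIPS}, 2020.
\bibitem{xie} W. Xie and S. Ahmed. Bicriteria approximation of chance-constrained covering problems. \emph{Oper. Res.}, 2020.
\bibitem{ws} D. Williamson and D. Shmoys. \emph{The Design of Approximation Algorithms}. Cambridge, 2011.
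\bibitem{fgrw} V. Feldman, V. Guruswami, P. Raghavendra and Y. Wu. Agnostic learning of monomials by halfspaces is hard. \emph{SIAM J. Comput.}, 2012.
\bibitem{grsw} V. Guruswami, P. Raghavendra, R. Saket and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. \emph{ACM Trans. Algorithms}, 2016.
\bibitem{brs} J. Bri\"et, O. Regev and R. Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{Theory Comput.}, 2017. Numbering as in arXiv:1412.4413.
\bibitem{dls} A. Daniely, N. Linial and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. \emph{NeurIPS}, 2013.
\bibitem{vovk} V. Vovk, A. Gammerman and G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem{lei} J. Lei, M. G'Sell, A. Rinaldo, R. Tibshirani and L. Wasserman. Distribution-free predictive inference for regression. \emph{J. Amer. Statist. Assoc.}, 2018.
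\bibitem{cqr} Y. Romano, E. Patterson and E. Cand\`es. Conformalized quantile regression. \emph{NeurIPS}, 2019.
\bibitem{kiyani} S. Kiyani, G. Pappas and H. Hassani. Length optimization in conformal prediction. arXiv:2406.18814.
\bibitem{lebars} B. Le Bars and P. Humbert. On volume minimization in conformal regression. arXiv:2502.09985.
\bibitem{bach} F. Bach. A convex loss function for set prediction with optimal trade-offs between size and conditional coverage. arXiv:2512.19142.
\bibitem{rosenfeld} N. Rosenfeld, Y. Mansour and E. Yom-Tov. Discriminative learning of prediction intervals. \emph{AISTATS}, 2018.
\bibitem{gao1} C. Gao, L. Shan, V. Srinivas and A. Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723.
\bibitem{gao2} C. Gao, L. Shan, V. Srinivas and A. Vijayaraghavan. Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875.
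\bibitem{fpv} V. Feldman, W. Perkins and S. Vempala. On the complexity of random satisfiability problems with planted solutions. \emph{SIAM J. Comput.}, 2018. Numbering as in arXiv:1311.4821.
\bibitem{sss} S. Shalev-Shwartz, O. Shamir and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM J. Comput.}, 2011.
\bibitem{tropp} J. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 2015.
\bibitem{mv} S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. \emph{Invent. Math.}, 2003.
\bibitem{ms} S. Mendelson and G. Schechtman. The shattering dimension of sets of linear functionals. \emph{Ann. Probab.}, 2004.
\bibitem{rudelson} M. Rudelson. Random vectors in the isotropic position. \emph{J. Funct. Anal.}, 1999.
\bibitem{maurer} A. Maurer. A vector-contraction inequality for Rademacher complexities. \emph{ALT}, 2016.
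\end{thebibliography}}

\appendix
\section{Appendix}

\subsection{Supporting Propositions}

Below, $\sigma_i$ are independent uniform signs and $C$ denotes an absolute constant. We use two published results.

First, let $Z_i$ be self-adjoint operators on a space of dimension at most $m$, and let $s^2=\|\sum_iZ_i^2\|$. By \cite[Theorem 4.1.1]{tropp},
\begin{equation}\label{eq:tropp}
\E\Big\|\sum_i\sigma_iZ_i\Big\|\le s\sqrt{2\log(2m)},\qquad\PP\Big[\Big\|\sum_i\sigma_iZ_i\Big\|\ge t\Big]\le2m\exp\Big(-\frac{t^2}{2s^2}\Big).
\end{equation}
Integrating the tail bounds the $L^p$ norm of $\|\sum_i\sigma_iZ_i\|$ by $Cs\sqrt p$ for $p\ge2\log(2m)$.

Second, a function class \emph{$t$-shatters} $m$ points if there are levels $h_1,\dots,h_m$ such that, for every $\sigma\in\{\pm1\}^m$, some member has values $f_i$ with $\sigma_i(f_i-h_i)\ge t$ for all $i$. Let $\mathrm{fat}(t)$ be the largest such $m$. By \cite[Theorem 1]{mv}, there is an absolute $c_0>0$ such that a class bounded by $1$ has, in $L^2$ of any probability measure, a $t$-net of size at most $(2/t)^{C\,\mathrm{fat}(c_0t)}$ for $0<t<1$.

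\begin{proposition}[Shattering]\label{prop:shatter}
If $\{\ell_v:v\in\V_R\}$ $t$-shatters $m$ points, then $m\le CR\log(2m)/t^2$.
\end{proposition}

\begin{proof}
The functions $1-\ell_v=\min(1,v/e^2)$ shatter the same points. Necessarily $e_i>0$, and the levels satisfy $t\le h_i\le1-t$. The unclipped functions $v/e^2$ then shatter these points at the same levels.

As in \cite{ms}, convexity lets us prescribe values exactly. The convex hull of the $2^m$ witnessing value vectors contains the cube $h+[-t,t]^m$, because its support function in any direction $a$ is at least $\langle a,h\rangle+t\|a\|_1$. Put $\lambda_i=h_ie_i^2$. Since $\V_R$ is convex and $h_i\le1$, for each $\sigma$ there is $v_\sigma\in\V_R$, with parameters $(\tau_\sigma,A_\sigma)$, such that
\[
v_\sigma(x_i)=\lambda_i(1+\sigma_it),\qquad i=1,\dots,m .
\]
Since $\V_R$ is a cone, we may rescale so that $\min_i\lambda_i=1$. Then $\tau_\sigma\le2$ and $\tr A_\sigma\le2R$. Define
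\[
G=\frac mRI+\sum_i\frac{\phi_{x_i}\otimes\phi_{x_i}}{\lambda_i},\qquad u_i=\frac{G^{-1/2}\phi_{x_i}}{\sqrt{\lambda_i}} .
\]
We have $\tr(GA_\sigma)\le4m$, $\|u_i\|^2\le R/m$ and $\sum_iu_i\otimes u_i\preceq I$. Hence $\|\sum_i(u_i\otimes u_i)^2\|\le R/m$. By trace duality, and \eqref{eq:tropp} on the span of the $u_i$,
\[
tm=\E\sum_i\sigma_i\frac{v_\sigma(x_i)}{\lambda_i}\le2\,\E\Big|\sum_i\frac{\sigma_i}{\lambda_i}\Big|+4m\,\E\Big\|\sum_i\sigma_i\,u_i\otimes u_i\Big\|\le2\sqrt m+4\sqrt{2mR\log(2m)} .
\]
Squaring gives the claim.
\end{proof}

\begin{proposition}[Uniform coverage estimate]\label{prop:uniform}
Let $\Phi:\mathcal X\times[0,1]\to[-1,1]$ be measurable and $1$-Lipschitz in its second argument. With probability at least $1-(2n)^{-12}$,
\[
\sup_{v\in\V_R}\big|(\E-\hE)\,\Phi(x,\ell_v)\big|\le\eps .
\]
\end{proposition}

\begin{proof}
Restrict $\{\ell_v\}$ to the $n$ sample points. Proposition~\ref{prop:shatter} gives $\mathrm{fat}(t)\le CR\log(2n)/t^2$ for the restricted class. By \cite{mv} and Dudley's entropy integral, its empirical Rademacher complexity is at most
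\[
\frac C{\sqrt n}+\frac C{\sqrt n}\int_{n^{-1/2}}^1\frac{\sqrt{R\log(2n)\log(2/t)}}t\,dt\le C\log^2(2n)\sqrt{R/n}.
\]
Apply symmetrization and contraction to $\Phi(x,\ell_v)-\Phi(x,0)$. The fixed function $\Phi(x,0)$ adds at most $n^{-1/2}$. So the expected supremum obeys the same bound with a larger $C$. By McDiarmid's inequality, the supremum exceeds its mean by at most $C\sqrt{\log(2n)/n}$ with the stated probability.
\end{proof}

\begin{proposition}[Relative width estimate]\label{prop:relative}
If $\eps\le1$, then with probability at least $1-(2n)^{-12}$ we have $|\hE v-\E v|\le\eps\,\E v$ for all $v\in\V_R$.
\end{proposition}

\begin{proof}
We follow the argument of \cite{rudelson}. Let $\Sigma=\E\,\phi_x\otimes\phi_x$, $\psi_x=(\Sigma+I/R)^{-1/2}\phi_x$ and $Z=\|(\hE-\E)\,\psi_x\otimes\psi_x\|$. Since $\tr(A)/R\le\tau$,
\[
|\hE v-\E v|\le Z\,\tr\big(A(\Sigma+I/R)\big)\le Z\,\E v .
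\]
We have $\|\psi_x\|^2\le R$ and $\|\E\,\psi_x\otimes\psi_x\|\le1$. Thus $Z$ is bounded, and
\[
\Big\|n^{-2}\sum_i(\psi_{x_i}\otimes\psi_{x_i})^2\Big\|\le R(1+Z)/n .
\]
Take $p=12\log(2n)$. Symmetrize, and apply \eqref{eq:tropp} conditionally on the sample, on the span of the $\psi_{x_i}$. This gives
\[
\|Z\|_{L^p}\le C\sqrt{pR/n}\,\big(1+\|Z\|_{L^p}\big)^{1/2}.
\]
For large $C_0$, the condition $\eps\le1$ implies $pR\le n$. Hence $\|Z\|_{L^p}\le C\sqrt{pR/n}\le\eps/3$, and $\PP[Z>\eps]\le3^{-p}\le(2n)^{-12}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cal}}

Given the training data, the calibration scores and the test score are exchangeable. This gives the coverage claim. For the second claim, each score is at most $1$ with probability $1-\Mis(\widehat w)$. By Hoeffding's inequality, with probability at least $1-m^{-10}$, at least $(1-\alpha)m+2\ge\lceil(1-\alpha)(m+1)\rceil$ scores are at most $1$. \qed

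\subsection{Proof of Proposition~\ref{prop:escape}}

(i) Fix $\delta\in(0,1)$ with $(1+\delta)(1-\delta)^{-1/2}<\rho$. Solve \eqref{eq:sdp} with $b=(\alpha+\beta)/2$ and $p\in\{0,1\}^n$ by enumeration, and call the solution $\tilde v$.

Fix a function feasible for \eqref{eq:opt} with value at most $(1+\delta)\Opt_R(\beta)$. One exists even when $\Opt_R(\beta)=0$: the bound $v\le(1+R)\E v$ then shows that $v=0$ is feasible. By Hoeffding's inequality, this function misses at most $bn$ sample points with probability at least $0.9$, once $n$ exceeds a constant. On the event of Proposition~\ref{prop:relative}, it follows that $(\E\tilde v)^{1/2}\le(1+2\eps)(1+\delta)\Opt_R(\beta)$.

Also $\hE\min(\ell_{\tilde v},\delta)\le\delta b$, so Proposition~\ref{prop:uniform} gives $\PP[\ell_{\tilde v}>\delta]\le b+\eps/\delta$. The band $\sqrt{\tilde v/(1-\delta)}$ misses exactly when $\ell_{\tilde v}>\delta$. It therefore satisfies \eqref{eq:learner} once $\eps$ is below a constant, which holds for some $n=O(R\log^4(2R))$.

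(ii) Put $\delta=\eta^2/4$ and $k=\lceil1/(\eta\delta^2)\rceil$. Let $\mathcal F$ be the ball of radius $(4R)^k$ in the reproducing kernel Hilbert space of $(1+K^2)^k$. A tuple $f=(f_0,\dots,f_k)\in\mathcal F^{k+1}$ defines a band: project $f(x)$ onto the probability simplex, draw $j$ from the result, and set $w^2=j/k+\delta$.

Given $(x,y)$, both the probability of a miss and the mean of $w^q$ are bounded, $O_k(1)$-Lipschitz functions of $f(x)$. The vector contraction inequality \cite{maurer} bounds the Rademacher complexity of such a composed class by $\sqrt2$ times the Lipschitz constant times the sum of the complexities of the coordinate classes. Here that is $O_k(R^k/\sqrt n)$. So, for $n=C_\eta R^{2k}$, with probability at least $3/4$ both empirical means are within $\eta/4$ of their expectations, uniformly in $f$.

Minimize the empirical mean of $w^q$ over $f\in\mathcal F^{k+1}$, subject to empirical miscoverage at most $\beta+\eta/2$ and to every $f(x_i)$ lying in the simplex. Under the last constraint both empirical means are linear in $f$. By the representer theorem, this is a convex program in $(k+1)n$ variables.

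Now let $v$ be as in the statement. Then $\tau\le1$, so $v$ and $1-v$ have norm at most $2R$ in the space of $1+K^2$. Hence $f_j=\binom kjv^j(1-v)^{k-j}$ lies in $\mathcal F$, and $f(x)$ lies in the simplex almost surely. For this $f$, the index $j$ is binomial with mean $kv(x)$. By Chebyshev's inequality, the miscoverage is at most $\beta+1/(4k\delta^2)\le\beta+\eta/4$, so $f$ is feasible. By Jensen's inequality, $\E w^q\le\E(v+\delta)^{q/2}\le\E v^{q/2}+\eta/2$. The uniform bounds now give both claims for the minimizer. \qed

\end{document}
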